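# Lipschitzian Mappings with Pseudocontractive Iterates and the Hurwitz–Radon Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a Lipschitzian mapping whose iterates are all pseudocontractive, or which is asymptotically pseudocontractive, must be uniformly Lipschitzian. The answer is yes in every finite-dimensional Banach space and no in every infinite-dimensional Hilbert space. For $L$-Lipschitzian self-mappings of closed convex sets in Euclidean $\mathbf R^d$ with pseudocontractive iterates, the best uniform constant has exact order $L^{h(d)-1}$. Here $h(d)$ is a one-sided analogue of the Hurwitz–Radon number, which we determine for $d\le 15$ and bound between $4\lfloor\log_2d\rfloor$ and $(\log_2d+2)^2$ in general. If the pseudocontractive inequality holds in absolute value, we find the exponent in every dimension: it is the Hurwitz–Radon number of $2^{\lfloor\log_2d\rfloor}$ minus one. As an application, Lipschitz continuity suffices in Schu's convergence theorem in $\mathbf R^d$, with a suitably reduced step size.

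**Keywords:** Lipschitzian pseudocontractions; asymptotically pseudocontractive mapping; uniformly Lipschitzian mapping; Hurwitz–Radon number; Banach space

## 1. Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. We write $\mathrm{Lip}(T)$ for the least Lipschitz constant of $T:C\to C$, and call $T$ *uniformly Lipschitzian* if $\sup_n\mathrm{Lip}(T^n)<\infty$. Given $k\ge1$, suppose that for all $n\ge1$ and $x,y\in C$ there is $j(x-y)\in J(x-y)$ with

$$\langle T^nx-T^ny,j(x-y)\rangle\le k\|x-y\|^2. \tag{1}$$

For $k=1$ this says that every iterate of $T$ is pseudocontractive. If (1) holds with constants $k_n\to1$ in place of $k$, then $T$ is *asymptotically pseudocontractive* in the sense of Schu [2]. Such a mapping satisfies (1) with $k=\sup_n\max\{1,k_n\}$.

Ceng and Yuan [1] solve a system of variational inequalities over the common fixed points of a family $\{S_n\}$ of pseudocontractions with a common Lipschitz constant. In their Example 1, this family consists of the powers $S_n=T^n$ of one contraction. For other mappings $T$, that choice appears to need two independent assumptions: the one-sided bound (1), and a uniform Lipschitz bound. The same two assumptions are imposed together in Schu's theorem and in much later work; see [2–4]. This suggests the following question.

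*If $T$ is $L$-Lipschitzian and satisfies (1), is it uniformly Lipschitzian, and with what constant?*

Let $\Lambda_E(L,k)$ be the supremum of $\mathrm{Lip}(T^n)$ over all $n\ge1$, all $C\subset E$, and all $L$-Lipschitzian $T:C\to C$ satisfying (1). For Euclidean $\mathbf R^d$ we write $\Lambda_d(L,k)$. We define $\Lambda_d^*(L,k)$ in the same way, using the two-sided condition

$$|\langle T^nx-T^ny,x-y\rangle|\le k\|x-y\|^2,\quad\forall x,y\in C,\ \forall n\ge1. \tag{2}$$

The linear case is related to Berger's power inequality [5] and to work on the numerical ranges of powers [6]. There the bound depends on neither $L$ nor the space (see Remark 1). We know of no earlier treatment of the nonlinear question, and its answer is quite different.

We prove that, for $L>1$, the number $\Lambda_E(L,k)$ is finite exactly when $\dim E<\infty$. For fixed $d$ and $k$, we show that $\Lambda_d$ and $\Lambda_d^*$ each grow like an integer power of $L$, and we characterize the two exponents. The first values are as follows.

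| $d$ | $1$ | $2,3$ | $4,\dots,7$ | $8,\dots,15$ | $16,\dots,31$ |
|---|---|---|---|---|---|
| exponent of $\Lambda_d$ | $1$ | $3$ | $7$ | $15$ | between $17$ and $25$ |
| exponent of $\Lambda_d^*$ | $0$ | $1$ | $3$ | $7$ | $8$ |

The exponents count invertible matrices satisfying $Y_i^{\mathsf T}Y_j+Y_j^{\mathsf T}Y_i\preceq0$, or the corresponding equations. The equations are those of Hurwitz and Radon [7,8]. Singular anticommuting matrices are studied in [9], and unitary families with constant negative anticommutators occur in [10]. Our main task is to extract a family of *invertible* matrices from the derivatives of the iterates, which may be singular and may grow at unrelated rates in different directions.

## 2. Preliminaries

For a subspace $U$ of a Euclidean space, $P_U$ denotes the orthogonal projection onto $U$. If $p$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Hurwitz–Radon number is $\rho(p)=8a+2^b$. We put

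$$\bar\rho(d)=\max_{p\le d}\rho(p)=\rho(2^{\lfloor\log_2d\rfloor}),$$

and note that $2m\le\rho(2^m)\le2m+2$.

**Definition 1.** *A finite family of linear operators $Y_i$ on $\mathbf R^p$ is obtuse if $\langle Y_iv,Y_jv\rangle\le0$ for all $v$ and all $i\ne j$. It is perpendicular if equality always holds. We denote by $h(d)$ the largest size of an obtuse family of invertible operators on some $\mathbf R^p$ with $1\le p\le d$.*

**Proposition 1** (see [7,8,11,12]). *There is a perpendicular family of $\rho(p)$ orthogonal $p\times p$ matrices. A linear space of real $p\times p$ matrices whose nonzero elements are all invertible has dimension at most $\rho(p)$.*

**Proposition 2** (see [13]). *If $\dim E=\infty$, $p\ge1$ and $\delta>0$, then $E$ has a $p$-dimensional subspace carrying a Euclidean norm $|\cdot|$ with $|x|\le\|x\|\le(1+\delta)|x|$.*

The first lemma is classical, and shows that $h(d)\le2d$.

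**Lemma 1.** *At most $2p$ nonzero vectors in $\mathbf R^p$ can have pairwise nonpositive inner products.*

**Proof.** Project onto the orthogonal complement of one of the vectors. The inner products of the others remain nonpositive, and at most one of the others becomes zero. Now use induction on $p$. □

The next lemma uses a dimension count of the kind familiar from Hall's marriage theorem.

**Lemma 2.** *Let $Y_0,\dots,Y_m$ be an obtuse family on $\mathbf R^d$ with $\bigcap_i\ker Y_i=\{0\}$. Let $R_i$ be the range of $Y_i$, and let $R=\bigcap_iR_i$. For a subspace $V$, put $V^\sharp=\sum_iY_iV$, and call $V$ tight if $\dim V^\sharp=\dim V$. Then:*

*(i) $\dim V^\sharp\ge\dim V$ for every $V$;*

*(ii) if $V$ is tight, then $Y_iV=V^\sharp\cap R_i$ for every $i$, and $P_{V^\sharp}$ commutes with $P_R$;*

*(iii) $\ker Y_i$ is tight and $(\ker Y_i)^\sharp=R_i^\perp$;*

*(iv) if $R\neq\{0\}$, there is an obtuse family of $m+1$ invertible operators on $R$, which is perpendicular if the given family is.*

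**Proof.** If $w\in\ker Y_i$ and $j\ne i$, then $\langle Y_iv,Y_j(v+sw)\rangle\le0$ for all $v$ and all real $s$. Hence $Y_jw\perp R_i$. Consequently, for every $V$ and $i$,

$$V^\sharp\supset Y_iV\oplus(V\cap\ker Y_i)^\sharp,\qquad Y_iV\subset R_i,\qquad (V\cap\ker Y_i)^\sharp\subset R_i^\perp. \tag{3}$$

For $V\ne\{0\}$, choose $i$ with $Y_iV\neq\{0\}$. Then (3) and induction on $\dim V$ give (i).

If $V$ is tight, then (i) forces equality in the first inclusion of (3), for every $i$. Thus $Y_iV=V^\sharp\cap R_i$, and $P_{V^\sharp}$ commutes with each $P_{R_i}$. It therefore leaves $R$ invariant and, being self-adjoint, commutes with $P_R$. This proves (ii). Statement (iii) follows from (i), (3) and $\dim R_i^\perp=\dim\ker Y_i$.

If $V$ and $W$ are tight, then so is $V+W$, because

$$\dim(V+W)^\sharp\le\dim V^\sharp+\dim W^\sharp-\dim(V\cap W)^\sharp\le\dim(V+W).$$

Hence $K=\sum_i\ker Y_i$ is tight, and $K^\sharp=\sum_iR_i^\perp=R^\perp$. Each $P_RY_i$ vanishes on $K$ and maps onto $R$, since $R\subset R_i$. It therefore induces an isomorphism $\mathbf R^d/K\to R$.

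Fix $v$ and $i\ne j$. By (ii), $Y_iv-P_RY_iv\in R^\perp\cap R_i=Y_iK$. So there is $v'\in v+K$ with $Y_iv'=P_RY_iv$, and

$$\langle P_RY_iv,P_RY_jv\rangle=\langle Y_iv',P_RY_jv'\rangle=\langle Y_iv',Y_jv'\rangle.$$

Identifying $\mathbf R^d/K$ with $R$ by any linear isomorphism gives (iv). □

Conversely, every obtuse family of invertible operators can be realized along an orbit, by means of a standard logarithmic cut-off.

**Lemma 3.** *Let $Z_0,\dots,Z_n$, $n\ge1$, be an obtuse family of invertible operators on $\mathbf R^p$. Let $L\ge1$ and $0<\theta<1$, and put*

$$A_i=\theta L\,Z_iZ_{i-1}^{-1}/\|Z_iZ_{i-1}^{-1}\|,\quad 1\le i\le n.$$

*Then there is a smooth $L$-Lipschitzian mapping $T:\mathbf R^p\to\mathbf R^p$ such that:*

*(i) $\|Tx\|\le\|x\|/4$ for all $x$, and $\mathrm{Lip}(T^m)\le L^n$ for all $m\geq1$;*

*(ii) $\langle T^mx-T^my,x-y\rangle\le\frac12\|x-y\|^2$ for all $m\ge1$ and all $x,y$, and this holds in absolute value if the family is perpendicular;*

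*(iii) at some unit vector $z_1$, $DT^m(z_1)=A_m\cdots A_1$ for $1\le m\le n$.*

**Proof.** For $i\le j$, the product $A_j\cdots A_i$ is a positive multiple of $Z_jZ_{i-1}^{-1}$. Hence

$$\langle A_j\cdots A_iv,v\rangle\le0,\quad\forall v, \tag{4}$$

with equality in the perpendicular case.

Choose $0<\varepsilon\le1/(8nL^n)$ with $\theta+3\varepsilon\le1$. Fix a unit vector $z_1$, put $z_i=\varepsilon^{i-1}z_1$ and $r=\varepsilon^n/(8L)$, and let $B_i$ be the closed ball of radius $r$ about $z_i$. Take a smooth $\phi:\mathbf R^p\to[0,1]$ that equals $1$ near $0$, vanishes for $\|x\|\ge r/2$, and satisfies $\|x\|\|\nabla\phi(x)\|\le\varepsilon$. A slowly decreasing function of $\log\|x\|$ will do. Define

$$Tx=\varepsilon x+\sum_{i=1}^n\phi(x-z_i)(A_i-\varepsilon I)(x-z_i).$$

The shells $\Sigma_i=\{x:\frac12\varepsilon^{i-1}\le\|x\|\le\frac32\varepsilon^{i-1}\}$ are pairwise disjoint, and $B_i\subset\Sigma_i$ for $i\le n$. For $x\in B_i$ with $i\le n$, we have

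$$\|Tx-\varepsilon x\|\le2Lr\le\varepsilon\|x\|,\qquad\|Tx-z_{i+1}\|\le3Lr\le\tfrac38\varepsilon^i.$$

Thus $\|Tx\|\le2\varepsilon\|x\|\le\|x\|/4$ everywhere, so an orbit visits each shell at most once. Moreover, $T(B_i)\subset\Sigma_{i+1}$.

Outside $B_1,\dots,B_n$ we have $DT=\varepsilon I$, while

$$\|DT(x)-\phi(x-z_i)A_i\|\le3L\varepsilon,\quad\forall x\in B_i.$$

In particular, $\|DT\|\le L$. The derivative $DT^m(x)$ is the product of the derivatives of $T$ at $x,Tx,\dots,T^{m-1}x$, and at most $n$ of these points lie in the balls. Hence $\|DT^m(x)\|\le L^n$.

If one of these points lies outside the balls, then $\|DT^m(x)\|\le\varepsilon L^n\le1/8$. Otherwise they lie in consecutive balls $B_i,\dots,B_j$, and telescoping gives

$$\|DT^m(x)-cA_j\cdots A_i\|\le3nL^n\varepsilon\le3/8$$

for some $c\in[0,1]$. By (4), in both cases $\langle DT^m(x)v,v\rangle\le\frac12\|v\|^2$, and this holds in absolute value in the perpendicular case. Integration along segments gives (i) and (ii). Finally, $Tz_i=z_{i+1}$ and $DT(z_i)=A_i$, which gives (iii). □

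## 3. Main Results

We first find the order of growth in Euclidean spaces, then estimate $h(d)$, and finally treat general Banach spaces.

**Theorem 1.** *Let $d\ge1$ and $k\ge1$. There are constants $c=c(d)>0$ and $M=M(d,k)\ge1$ such that, for every $L\ge1$,*

*(a) $\max\{cL^{h(d)-1},L^{2\bar\rho(d)-1}\}\le\Lambda_d(L,k)\le ML^{h(d)-1}$;*

*(b) $L^{\bar\rho(d)-1}\le\Lambda_d^*(L,k)\le ML^{\bar\rho(d)-1}$.*

**Proof.** Apply Lemma 3 on a subspace $C=\mathbf R^p$ of $\mathbf R^d$, and let $\theta\to1$. An obtuse family of $n+1$ invertible operators gives $\Lambda_d(L,k)\ge cL^n$, where

$$c=\|Z_nZ_0^{-1}\|\Big/\prod_{i=1}^n\|Z_iZ_{i-1}^{-1}\|.$$

If the operators are orthogonal matrices, then $c=1$. A perpendicular family gives the same bound for $\Lambda_d^*$. We use this for an obtuse family of size $h(d)$, for the perpendicular family of Proposition 1, and for the obtuse family obtained from the latter by adjoining the negatives of its members. This yields all the lower bounds, except in (b) for $d=1$, where the identity mapping suffices.

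We prove the two upper bounds together, in five steps. Put $\eta=h(d)$ in case (a) and $\eta=\bar\rho(d)$ in case (b).

**Step 1.** Call linear operators $X_0=I,X_1,\dots,X_N$ on $\mathbf R^d$ an *$L$-chain* if, for all $v$,

$$\|X_{t+1}v\|\le L\|X_tv\|\quad(0\le t<N), \tag{5}$$

$$\langle X_tv,X_sv\rangle\le k\|X_sv\|^2\quad(0\le s\le t\le N). \tag{6}$$

In case (b), we require (6) in absolute value. We claim that it suffices to prove

$$\|X_N\|\le ML^{\eta-1}\quad\text{for every }L\ge1\text{ and every }L\text{-chain}. \tag{7}$$

Indeed, let $T:C\to C$ be as in the definition of $\Lambda_d$ or $\Lambda_d^*$, with $C$ not a singleton. Let $F$ be the subspace parallel to the affine hull of $C$. By Rademacher's theorem, all iterates have derivatives $X_t=DT^t(x):F\to F$ at almost every point $x$ of the relative interior of $C$.

Apply the Lipschitz condition to the pair $T^ty,T^tx$, apply (1) or (2) to the pair $T^sy,T^sx$, and let $y\to x$. This gives (5) and (6) on $F$; the case $s=t$ holds because $k\ge1$. Both inequalities persist if we extend $X_0$ by the identity, and the other $X_t$ by zero, on $F^\perp$. Since $C$ is convex, $\mathrm{Lip}(T^N)$ is the essential supremum of $\|X_N\|$. The claim follows.

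**Step 2.** Suppose that (7) fails for every $M$. Then there is a sequence of chains, indexed by $\nu\in\mathbf N$, for which $\|X_N\|/L^{\eta-1}\to\infty$.

From now on, $L$, $N$, $X_t$, and all times and scales depend on $\nu$, and we suppress this index. Limits are taken along a fixed free ultrafilter, and we disregard sets of indices outside it. For $\alpha\ge0$ and $\beta>0$, write $\alpha\lesssim\beta$ if $\lim\alpha/\beta<\infty$, and $\alpha\ll\beta$ if $\lim\alpha/\beta=0$. Thus either $\alpha\lesssim\beta$ or $\beta\ll\alpha$.

A *marking* of length $m\ge1$, where $m$ does not depend on $\nu$, consists of integer times and positive scales

$$0=t_0\le t_1\le\dots\le t_m=N,\qquad1=\lambda_0\ll\lambda_1\ll\dots\ll\lambda_m=\|X_N\|.$$

A sequence of vectors $v$ is *admissible* if $\|X_{t_i}v\|\lesssim\lambda_i$ for all $i$. Put

$$R_i=\{\lim X_{t_i}v/\lambda_i:\ v\text{ admissible}\},\qquad R=\bigcap_{i=0}^mR_i.$$

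The marking is *good* if $R\ne\{0\}$. We claim that good markings exist, and that each of them has $m+1\le\eta$.

Indeed, for the marking of length one, $R_0=\mathbf R^d$, and $R_1$ is the range of $\lim X_N/\|X_N\|\neq0$. So this marking is good. For an arbitrary marking, define

$$G=\Big(\sum_{i=0}^m\lambda_i^{-2}X_{t_i}^{\mathsf T}X_{t_i}\Big)^{-1/2},\qquad Y_i=\lim X_{t_i}G/\lambda_i.$$

The operator $G$ exists because $X_0=I$, and

$$\sum_{i=0}^m\lambda_i^{-2}\|X_{t_i}Gw\|^2=\|w\|^2,\quad\forall w. \tag{8}$$

Hence the $Y_i$ exist and have no common nonzero kernel vector. Also, $Gw$ is admissible exactly when $\|w\|\lesssim1$, so $R_i$ is the range of $Y_i$. For $i<j$, (6) and (8) give

$$\langle Y_jw,Y_iw\rangle\le\lim k(\lambda_i/\lambda_j)\|w\|^2=0.$$

Thus the family is obtuse, and in case (b) it is perpendicular.

If the marking is good, Lemma 2(iv) provides such a family of $m+1$ invertible operators $Z_i$ on $R$. In case (a), this gives $m+1\le h(d)$. In case (b),

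$$\Big\|\sum_ic_iZ_iv\Big\|^2=\sum_ic_i^2\|Z_iv\|^2,$$

so every nontrivial combination is invertible, and $m+1\le\bar\rho(d)$ by Proposition 1. This proves the claim.

Fix a good marking of maximal length $m$, with its $G$, $Y_i$, $R_i$ and $R$. Since $L^m\le L^{\eta-1}\ll\lambda_m$, there is an index $a<m$ such that

$$L\lambda_a\ll\lambda_{a+1}. \tag{9}$$

Call a scale $\lambda$ *intermediate* if $\lambda_a\ll\lambda\ll\lambda_{a+1}$. Below, $t$ denotes an arbitrary sequence of times with $t_a\le t\le t_{a+1}$.

**Step 3.** Take a singular value decomposition $X_tGg_p=\sigma_pu_p$, $1\le p\le d$. Let $\bar g_p$ and $\bar u_p$ be the limits of the orthonormal vectors $g_p$ and $u_p$. For intermediate $\lambda$, put

$$V(t,\lambda)=\mathrm{span}\{\bar g_p:\sigma_p\lesssim\lambda\},\qquad U(t,\lambda)=\mathrm{span}\{\bar u_p:\sigma_p\lesssim\lambda\}.$$

Expansion in the basis $(g_p)$ shows that

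$$V(t,\lambda)=\{\lim w:\ \|w\|\lesssim1,\ \|X_tGw\|\lesssim\lambda\}. \tag{10}$$

We claim that $V(t,\lambda)$ is tight and that $V(t,\lambda)^\sharp=U(t,\lambda)$.

Indeed, let $\sigma_p\lesssim\lambda\ll\sigma_q$, fix $s\in\mathbf R$, and put $v=G(g_p+s(\lambda/\sigma_q)g_q)$. Then

$$\lim X_{t_i}v/\lambda_i=Y_i\bar g_p,\qquad\lim X_tv/\lambda=\gamma\bar u_p+s\bar u_q,$$

where $\gamma=\lim\sigma_p/\lambda$. By (6),

$$\frac{\langle X_{t_i}v,X_tv\rangle}{\lambda_i\lambda}\le\begin{cases}k\,(\lambda_i/\lambda)\,\|X_{t_i}v/\lambda_i\|^2,&i\le a,\\[2pt] k\,(\lambda/\lambda_i)\,\|X_tv/\lambda\|^2,&i>a.\end{cases}$$

Both right-hand sides tend to zero. Hence $\langle Y_i\bar g_p,\gamma\bar u_p+s\bar u_q\rangle\le0$ for every real $s$, and so $Y_i\bar g_p\perp\bar u_q$. It follows that $V(t,\lambda)^\sharp\subset U(t,\lambda)$. Since $\dim U(t,\lambda)=\dim V(t,\lambda)$, the claim follows from Lemma 2(i).

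By Lemma 2(ii), we now have

$$Y_iV(t,\lambda)=U(t,\lambda)\cap R_i,\qquad P_{U(t,\lambda)}P_R=P_RP_{U(t,\lambda)}. \tag{11}$$

**Step 4.** We claim that $R\cap U(t,\lambda)$ does not depend on the intermediate scale $\lambda$.

Suppose that it does. As $\lambda$ increases, $U(t,\lambda)$ changes only on reaching one of the finitely many scales $\sigma_p$. So there are intermediate scales $\mu'\ll\mu$ such that no $\sigma_p$ satisfies $\mu'\ll\sigma_p\ll\mu$, and

$$R\cap U(t,\mu')\subsetneq R\cap U(t,\mu).$$

Take a vector in the larger space but not in the smaller one, and subtract its projection onto $U(t,\mu')$. By (11), we obtain

$$0\ne u\in R\cap U(t,\mu)\cap U(t,\mu')^\perp.$$

Insert the time $t$, with scale $\mu$, between positions $a$ and $a+1$ of the marking. We show that $u$ belongs to all $m+2$ spaces defined by the new marking.

For an old index $i$, (11) gives $u=Y_i\bar w$ with $\bar w\in V(t,\mu)$. Choose $w$ with limit $\bar w$ as in (10). Then $Gw$ is admissible for the new marking, and $\lim X_{t_i}Gw/\lambda_i=u$.

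For the new index, write $u=\sum_pc_p\bar u_p$. Only indices with $\mu\lesssim\sigma_p\lesssim\mu$ occur in this sum. The sequence $v=G\sum_pc_p(\mu/\sigma_p)g_p$ is therefore admissible for the new marking, and $\lim X_tv/\mu=u$.

Thus the new marking is good, contrary to the maximality of $m$. This proves the claim, and we may define

$$r(t):=\dim(R\cap U(t,\lambda))=\mathrm{tr}(P_RP_{U(t,\lambda)}),$$

where the second equality comes from (11).

**Step 5.** We claim that

$$r(t_a)\ge1,\qquad r(t_{a+1})=0,\qquad r(t)\le r(t+1)\ \text{ whenever }t<t_{a+1}, \tag{12}$$

and that these properties are incompatible.

By (8), $\|X_{t_a}G\|\le\lambda_a$. Hence $U(t_a,\lambda)=\mathbf R^d$ and $r(t_a)=\dim R\ge1$. For $t=t_{a+1}$, we have

$$Y_{a+1}\bar g_p=(\lim\sigma_p/\lambda_{a+1})\bar u_p.$$

So $R\subset R_{a+1}\subset U(t_{a+1},\lambda)^\perp$, and $r(t_{a+1})=0$.

Now fix $\lambda=(\lambda_a\lambda_{a+1}/L)^{1/2}$. By (9), both $\lambda$ and $L\lambda$ are intermediate. From (5) and (10), we get $V(t,\lambda)\subset V(t+1,L\lambda)$. Step 3 then gives $U(t,\lambda)\subset U(t+1,L\lambda)$, which completes the proof of (12).

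The number of times between $t_a$ and $t_{a+1}$ need not be bounded in $\nu$, so we cannot simply use induction. For each $\nu$ and each integer $s\in[t_a,t_{a+1}]$, let $Q(s)$ be the orthogonal projection onto the span of the left singular vectors of $X_sG$ with singular value at most $\lambda$. Put $\varphi(s)=\mathrm{tr}(P_RQ(s))$.

For any sequence of times $t$, the range of $\lim Q(t)$ contains $U(t,(\lambda_a\lambda)^{1/2})$ and is contained in $U(t,\lambda)$. By Step 4,

$$\lim\varphi(t)=r(t).$$

In particular, $\varphi(t_a)>1/2>\varphi(t_{a+1})$ on a set of indices in the ultrafilter. For each such index, choose $t\in[t_a,t_{a+1})$ with $\varphi(t)>1/2\ge\varphi(t+1)$. Since $r$ takes integer values, this gives $r(t)\ge1$ and $r(t+1)=0$, contradicting (12). Hence (7) holds. □

**Theorem 2.** *For every $d\ge1$,*

$$4\lfloor\log_2d\rfloor\le2\bar\rho(d)\le h(d)\le\min\{2d,(\lfloor\log_2d\rfloor+2)^2\}.$$

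*Moreover, $h(d)=2\bar\rho(d)$ for $d\le15$, and $18\le h(d)\le26$ for $16\le d\le31$.*

**Proof.** The family of Proposition 1, together with its negatives, gives $h(d)\ge2\bar\rho(d)$. Lemma 1 gives $h(d)\le2d$, so $h(1)=2$. We claim that an obtuse family of $n$ invertible operators $Z_i$ on $\mathbf R^p$, $p\ge2$, satisfies

$$n\le\max\{2\rho(p),\ \rho(p)+1+h(\lfloor p/2\rfloor)\}. \tag{13}$$

Indeed, suppose that $n>2\rho(p)$. For fixed $v\ne0$, Lemma 1 shows that the vectors $Z_iv$ span a space of dimension at least $n/2$. Hence $\rho(p)+1$ of the operators are linearly independent. By Proposition 1, some nontrivial combination $\sum c_iZ_i$ of these annihilates a vector $w\ne0$. We may assume that some $c_i$ is positive. Put

$$Y=\sum_{c_i>0}c_iZ_i,\qquad Y'=\sum_{c_i<0}|c_i|Z_i.$$

Then $\|Yw\|^2=\langle Yw,Y'w\rangle\le0$. So $Y$ is singular, and it is nonzero by linear independence.

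The operator $Y$, together with the operators $Z_j$ not occurring in it, forms an obtuse family. There are at least $n-\rho(p)-1\ge1$ such $Z_j$, so Lemma 2 applies. By part (iii), each of these $Z_j$ maps $\ker Y$ isomorphically onto the orthogonal complement of the range of $Y$. By part (iv), the range of $Y$ also carries an obtuse family of at least $n-\rho(p)-1$ invertible operators. Therefore,

$$n-\rho(p)-1\le\min\{h(\dim\ker Y),\ h(\mathrm{rank}\,Y)\}\le h(\lfloor p/2\rfloor),$$

which proves (13).

Let $H_m=h(2^{m+1}-1)$. Then $H_0=2$, and (13) gives

$$H_m\le\max\{4m+4,\ H_{m-1}+2m+3\}.$$

By induction, $H_m\le(m+2)^2$.

For $p=1,2,4,8$, Lemma 1 gives $n\le2p=2\rho(p)$. For the remaining $p\le 15$, we use (13) successively. It gives $n\le4$ for $p=3$, then $n\le7$ for $5\le p\le7$, and then $n\le13$ for $9\le p\le15$. Thus $h(d)=2\bar\rho(d)$ for $d\le15$. Finally, for $16\le p\le31$, it gives $n\le9+1+16=26$, while $2\rho(16)=18$. □

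**Theorem 3.** *Let $E$ be a real Banach space, and let $L>1$ and $k\ge1$.*

*(a) If $\dim E=d<\infty$, then $\Lambda_E(L,k)\le(2kL)^{5^d}$.*

*(b) If $\dim E=\infty$, then for each $n\ge1$, the supremum of $\mathrm{Lip}(T^n)$ over $L$-Lipschitzian self-mappings of closed convex subsets of $E$ with pseudocontractive iterates equals $L^n$. In particular, $\Lambda_E(L,k)=\infty$.*

*(c) If $E$ is an infinite-dimensional Hilbert space, there is a single mapping $T:E\to E$ such that, for all $n\ge1$ and $x,y\in E$,*

$$\mathrm{Lip}(T^n)=L^n,\qquad\|Tx\|\le\tfrac14\|x\|,\qquad|\langle T^nx-T^ny,x-y\rangle|\le\tfrac12\|x-y\|^2.$$

**Proof.** (a) Fix $x\ne y$ and put $w_t=T^tx-T^ty$. Let $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with $\|w_t\|\ge2k\|w_{t_i}\|$, if there is one. Then $\|w_{t_{i+1}}\|\le2kL\|w_{t_i}\|$.

For $i<j$, condition (1) provides a functional of norm one that equals $1$ at $w_{t_i}/\|w_{t_i}\|$ and is at most $1/2$ at $w_{t_j}/\|w_{t_j}\|$. These unit vectors are therefore at mutual distance at least $1/2$. Comparing volumes shows that there are at most $5^d$ of them. Hence, for every $t$,

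$$\|w_t\|\le2k(2kL)^{5^d-1}\|w_0\|.$$

(b) The upper bound is clear. Fix $1<L'<L$ and $0<\theta<1$, and choose $p$ with $\rho(p)\ge n+1$. Apply Lemma 3, with $L'$ in place of $L$, to $n+1$ matrices from Proposition 1. Using Proposition 2, regard the resulting $T$ as a self-mapping of a subspace $C$ of $E$. Denote the Euclidean inner product of $C$ by $(\cdot,\cdot)$. We take $\delta\le1$ so small that

$$(1+\delta)L'\le L,\qquad L^n\sqrt{3\delta}\le1/2.$$

In the norm of $E$, the mapping $T$ is then $L$-Lipschitzian, and $\mathrm{Lip}(T^n)\ge(\theta L')^n/(1+\delta)$.

For $x\ne y$ in $C$ and $m\ge1$, put

$$w=\frac{x-y}{\|x-y\|},\qquad z=\frac{T^mx-T^my}{\|x-y\|}.$$

Let $j\in J(w)$, and let $w'\in C$ represent the restriction of $j$ to $C$. Then $|w|\le1$, $|w'|\le1+\delta$ and $(w,w')=1$, so $|w-w'|^2\le3\delta$. By Lemma 3,

$$\langle z,j\rangle=(z,w)+(z,w'-w)\le\tfrac12+L^n\sqrt{3\delta}\le1.$$

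So all iterates are pseudocontractive. Letting $\theta\to1$, $L'\to L$ and $\delta\to0$ proves (b).

(c) For $q\ge1$, choose $p_q$ with $\rho(p_q)\ge q+1$. Let $T_q:\mathbf R^{p_q}\to\mathbf R^{p_q}$ be given by Lemma 3 for $q+1$ matrices from Proposition 1, with $\theta=q/(q+1)$. Embed the Hilbert sum of these spaces in $E$. Let $T$ act as $T_q$ on the $q$-th summand and as zero on the orthogonal complement of the sum. The two stated inequalities and the bound $\mathrm{Lip}(T)\le L$ follow by summation. Moreover, $\mathrm{Lip}(T^n)\ge(qL/(q+1))^n$ for every $q\ge n$. □

**Remark 1.** The growth in Theorems 1 and 3 is a nonlinear effect. We record the linear bound for comparison and claim no novelty for it; compare [6].

Let $T$ be a bounded linear operator on $E$ satisfying (1). Each $T^n-kI$ generates a contraction semigroup. So every spectral value $\zeta$ of the complexification of $T$ has $\mathrm{Re}\,\zeta^n\le k$ for all $n$, which forces $|\zeta|\le1$. For $0<\tau<1$, the operator $S=\tau T$ also satisfies (1), and $K=\sup_{n\ge1}\|S^n\|$ is finite.

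Apply the Kallman–Rota inequality $\|Bx\|^2\le4\|x\|\|B^2x\|$, valid for generators of contraction semigroups [14], to $B=S^n-kI$. If $K\ge k$, it yields $(K-k)^2\le4(K+2kK+k^2)$, whence $K\le15k$. Letting $\tau\to1$ gives $\|T^n\|\le15k$ for all $n$.

The following two examples illustrate the results.

**Example 1.** Let $Z$ be the rotation of the plane through a right angle. The family $I,Z,-I,-Z$ is obtuse. For $L\ge1$ and $0<\theta<1$, Lemma 3 gives a smooth $L$-Lipschitzian mapping of the plane, with all iterates pseudocontractive, whose derivative is $\theta LZ$ at three successive points of one orbit. Thus $\mathrm{Lip}(T^3)\ge(\theta L)^3$. By Theorems 1 and 2, the order $L^3$ cannot be exceeded in $\mathbf R^2$ or in $\mathbf R^3$, however many iterates are taken.

**Example 2.** Restrict the mapping constructed in Theorem 3(c) to the closed ball $C$ of radius $2$ about the origin. By Lemma 3(iii), we still have $\mathrm{Lip}(T^n)=L^n$. The mappings $S_n=T^n$ are pseudocontractive, and

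$$\sum_{n\ge1}\sup_{x\in C}\|S_nx-S_{n-1}x\|<\infty.$$

They converge to the zero mapping, and their only common fixed point is $0$. Moreover,

$$\sup_{x,y\in C}(\|T^nx-T^ny\|-\|x-y\|)\le4^{1-n},$$

so $T$ is asymptotically nonexpansive in the intermediate sense, with summable errors. Thus $T$ and $\{S_n\}$ satisfy the conditions placed on these mappings in [1, Theorem 1], apart from the common Lipschitz constant. That condition does not follow from the others, even for the powers of one Lipschitzian mapping. In a finite-dimensional space it does follow for such powers, by Theorem 3(a).

## 4. Applications

We apply Theorem 1 to the modified Ishikawa iteration

$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nT^nx_n,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^ny_n,\quad\forall n\ge1,\end{cases} \tag{14}$$

and to products of matrices.

Schu [2] proved the following. Let $C$ be a nonempty bounded closed convex set in a Hilbert space. Let $T:C\to C$ be completely continuous, with $\mathrm{Lip}(T^n)\le\ell$ for all $n$. Suppose that $T$ is asymptotically pseudocontractive with constants $k_n\ge1$ such that $\sum_n((2k_n-1)^2-1)<\infty$. If

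$$0<\varepsilon\le\alpha_n\le\beta_n\le b<\ell^{-2}(\sqrt{1+\ell^2}-1),$$

then (14) converges strongly to a fixed point of $T$.

**Theorem 4.** *Let $C$ be a nonempty compact convex set in Euclidean $\mathbf R^d$, and let $L\ge1$. Let $T:C\to C$ be $L$-Lipschitzian and asymptotically pseudocontractive, with constants $k_n\ge1$ satisfying $\sum_n(k_n-1)<\infty$. Put $k=\sup_nk_n$, and suppose that*

$$0<\varepsilon\le\alpha_n\le\beta_n\le\frac{L^{1-h(d)}}{3M(d,k)},\quad\forall n\ge1.$$

*Then, for every $x_1\in C$, the sequence (14) converges to a fixed point of $T$.*

**Proof.** By Theorem 1, $\mathrm{Lip}(T^n)\le\ell:=M(d,k)L^{h(d)-1}$ for all $n$. Since $\ell\ge1$, we have

$$\frac1{3\ell}<\frac1{1+\sqrt{1+\ell^2}}=\ell^{-2}(\sqrt{1+\ell^2}-1).$$

Also, $(2k_n-1)^2-1\le4k(k_n-1)$, and $T$ is completely continuous because $C$ is compact. So Schu's theorem applies. □

**Theorem 5.** *Let $L,k\ge1$, and let $A_1,\dots,A_N$ be real $d\times d$ matrices of norm at most $L$. Suppose that $\langle A_j\cdots A_iv,v\rangle\le k\|v\|^2$ for all $v$ and all $i\le j$. Then*

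$$\|A_N\cdots A_1\|\le M(d,k)L^{h(d)-1},$$

*independently of $N$. If the hypothesis holds in absolute value, then $h(d)$ can be replaced by $\bar\rho(d)$. Neither exponent can be lowered.*

**Proof.** The operators $X_0=I$ and $X_t=A_t\cdots A_1$ form an $L$-chain, so (7) applies. The matrices $A_i$ of Lemma 3, extended by zero to $\mathbf R^d$, show that the exponents are optimal. The exception is the exponent $\bar\rho(1)-1=0$, for which the identity suffices. □

## 5. Conclusions

For Lipschitzian mappings with pseudocontractive iterates, and for Lipschitzian asymptotically pseudocontractive mappings, the uniform Lipschitz condition is automatic in finite dimensions. It is a genuine additional assumption in infinite-dimensional Hilbert spaces. In Euclidean $\mathbf R^d$, the best constant has order $L^{h(d)-1}$ under (1) and order $L^{\bar\rho(d)-1}$ under (2).

Two points remain unsettled. The constant $M(d,k)$ comes from a compactness argument and is not explicit. Also, we have proved $h(d)=2\bar\rho(d)$ only for $d\le15$, and we do not know whether this equality holds in every dimension.
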